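\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Lifted Inner Convex Approximation: A Feasible Method with Optimal Complexity for Nonconvex Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider smooth nonconvex problems with $n$ variables and $m$ nonconvex inequality constraints, and ask how fast they can be solved by a method that keeps its iterates \emph{feasible} and solves only \emph{convex} subproblems. For data with Lipschitz Hessians, we give such a method that finds an $\eps$-approximate Fritz John point with $O(\eps^{-3/2})$ evaluations. The bound does not depend on $n$, needs no constraint qualification, and matches the lower bound for \emph{unconstrained} problems. Under the Mangasarian--Fromovitz condition the output is an approximate KKT point. The method solves $O(\sqrt{n+m}\,\eps^{-3/2})$ convex programs; the best previous bound with tractable subproblems was $O(\eps^{-7/4})$. It rests on the fact that a semidefinite relaxation of the local quadratic model is an \emph{inner} approximation of a nearby lifted problem.

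We also prove that classical inner approximation methods need $\Omega(\eps^{-2})$ iterations however their surrogates are chosen, and that a damped barrier method needs only $O(\eps^{-5/3})$ trust-region subproblems in any dimension.
\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} design problems in signal processing, communications and learning take the form
\begin{equation}
\min_{x\in\R^n}\ U(x)\qquad\text{s.t.}\qquad x\in\X\triangleq\{x:\ g_j(x)\le0,\ j=1,\ldots,m\},
\tag{$\mathcal P$}\label{eq:P}
\end{equation}
with $U$ and the $g_j$ smooth and nonconvex. A popular approach replaces \ref{eq:P} by a sequence of convex programs whose feasible sets lie inside $\X$ \cite{MW}. Every subproblem is then tractable, and every iterate can be deployed. The NOVA framework of Scutari, Facchinei, Lampariello and Song \cite{NOVA} proves convergence of this scheme for a very wide class of surrogates, and offers the choice of surrogate as a means to control the speed of convergence. This raises two questions. How much speed can that choice buy? And how fast can a feasible method with convex subproblems be?

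The benchmark is the unconstrained case. If $\nabla^2U$ is Lipschitz, cubic regularization reaches $\|\nabla U\|\le\eps$ in $O(\eps^{-3/2})$ evaluations \cite{NP}, and no algorithm does better \cite{CDHS}. For constrained problems the known results fall into four groups: 1) first-order convex approximation methods need $O(\eps^{-2})$ iterations on regular problems \cite{BDL,Ghost}; 2) high-order methods reach $O(\eps^{-3/2})$ evaluations, but each of their steps is itself a nonconvex constrained problem \cite{CGT,Martinez,NN}; 3) the unconstrained rates are attained under additional structure, such as linear constraints \cite{HLY} or linearly independent active gradients \cite{LUR}; and 4) for general nonconvex inequalities, the interior point method of Hinder and Ye \cite{HY} solves $O(\eps^{-7/4})$ trust-region subproblems. To our knowledge, the last is the best bound for \ref{eq:P} with tractable steps. Sec.~\ref{sec:related} gives more details.

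In this paper we close the gap between the exponents $7/4$ and $3/2$. Our results are as follows.
\begin{itemize}
\item[i)] A feasible method with convex subproblems attains the optimal $O(\eps^{-3/2})$ evaluation bound for \ref{eq:P}, without any constraint qualification. It solves $O(\sqrt{n+m}\,\eps^{-3/2})$ subproblems (Theorem~\ref{th:main}).
\item[ii)] No choice of surrogates or step-sizes lets NOVA do the same. It needs $\Omega(\eps^{-2})$ iterations on a regular problem with three variables and one constraint (Theorem~\ref{th:lower}).
\item[iii)] Changing one coefficient in the Newton model of the logarithmic barrier lowers the dimension-free count of trust-region subproblems from $O(\eps^{-7/4})$ to $O(\eps^{-5/3})$ (Theorem~\ref{th:damped}).
\end{itemize}

Sec.~\ref{sec:prelim} states the assumptions and explains the idea. Sec.~\ref{sec:framework} presents the method and results i) and ii). Sec.~\ref{sec:damped} contains result iii), and Sec.~\ref{sec:concl} concludes. The main proofs are in the Appendix.

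\section{Technical preliminaries and main idea}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\ip{A}{B}=\mathrm{tr}(AB)$ for symmetric matrices, and $\circ$ for the entrywise product. Let $m\ge1$, $f_0\triangleq U$, and $f_j\triangleq g_j$ for $j\ge1$. An \emph{evaluation} returns the values, gradients and Hessians of all the $f_j$ at one point. The tolerance is $\eps\in(0,1]$.

\smallskip
\noindent\textbf{Assumption 1.} There is $L\ge1$ such that, on every unit ball centered at a point of $\X$:

\noindent A1) $f_0,\ldots,f_m$ are $C^2$, $\|\nabla^2f_j\|\le L$, and $\nabla^2f_j$ is $L$-Lipschitz;

\noindent A2) $|g_j|\le L$ and $\|\nabla g_j\|\le L$ for $j=1,\ldots,m$.

\noindent Moreover:

\noindent A3) a point $x^0$ with $g_j(x^0)\le-\eps$ for all $j$ is given, and $\Delta\triangleq U(x^0)-\inf_\X U<\infty$.
\smallskip

Any strictly feasible point has the margin required in A3 once $\eps$ is small. Our bounds are stated in terms of
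\[
\Delta_\eps\triangleq\Delta+m\,\eps\log(4L/\eps),
\]
which tends to $\Delta$ as $\eps\to0$.

\subsection{Stationarity and regularity conditions}

\begin{definition}\label{def:stat}
A point $x\in\X$ is \emph{$\eps$-stationary} if there is $\lambda\in\R^m_+$ such that
\begin{equation}\label{eq:FJ}
\Big\|\nabla U(x)+\sum_j\lambda_j\nabla g_j(x)\Big\|\le\eps(1+\|\lambda\|_1),\qquad
\lambda_j|g_j(x)|\le\eps(1+\lambda_j)\quad\forall j.
\end{equation}
It is an \emph{$\eps$-KKT point} if this holds with both right-hand sides replaced by $\eps$.
\end{definition}

After division by $1+\|\lambda\|_1$, \eqref{eq:FJ} gives the Fritz John conditions with tolerance $\eps$. Some scaling is natural here, since without regularity \ref{eq:P} may have no KKT point.

We call \ref{eq:P} \emph{$\sigma$-regular}, with $\sigma>0$, if $\|\sum_j\lambda_j\nabla g_j(x)\|\ge\sigma\|\lambda\|_1$ whenever $x\in\X$ and $\lambda\ge0$ is supported on $\{j:g_j(x)\ge-\sigma\}$. Suppose that $\X$ is compact and that the Mangasarian--Fromovitz constraint qualification holds throughout $\X$, which is the regularity assumed in \cite{NOVA}. Then \ref{eq:P} is $\sigma$-regular for some $\sigma$, by compactness.

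\begin{lemma}\label{lem:reg}
Let A2 hold, let \ref{eq:P} be $\sigma$-regular, and let $\|\nabla U\|\le G$ on $\X$. If $\eps\le\sigma/(2m)$, every multiplier in \eqref{eq:FJ} satisfies $1+\|\lambda\|_1\le C\triangleq4+2(G+L)/\sigma$.
\end{lemma}
\begin{IEEEproof}
If $g_j(x)<-\sigma$, then \eqref{eq:FJ} gives $\lambda_j\le2\eps/\sigma\le1/m$. The sum $\tau$ of the other multipliers therefore satisfies $\sigma\tau\le G+L+\eps(2+\tau)$. Hence $\tau\le2+2(G+L)/\sigma$.
\end{IEEEproof}

\subsection{Main idea}

The rate $\eps^{-3/2}$ calls for steps of length about $\sqrt\eps$, each gaining about $\eps^{3/2}$. Over such a step the curvature of the constraints contributes terms of order $\eps$, far more than the gain. These terms must be accounted for almost exactly, and this seems to force a nonconvex subproblem.

We attach to $x$ a matrix $\Sigma$ with $0\preceq\Sigma\preceq R^2I$, and replace each function $f$ by $f(x)+\frac12\ip{\nabla^2f(x)}{\Sigma}$. For $R^2$ of order $\eps/n$, this changes the problem by $O(\eps)$ only. Now let $q$ be quadratic with Hessian $Q$, and move to the pair $(x+d,\,Y-dd^T)$. Then
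\begin{equation}\label{eq:identity}
q(x+d)+\tfrac12\ip{Q}{Y-dd^T}=q(x)+\nabla q(x)^Td+\tfrac12\ip{Q}{Y}.
\end{equation}
The right-hand side is \emph{linear} in $(d,Y)$, and the new pair is admissible on the \emph{convex} set $dd^T\preceq Y\preceq R^2I$. This is a semidefinite relaxation of the quadratic model, yet nothing has been relaxed: the gap $Y-dd^T$ becomes the next $\Sigma$.

Long steps thus make progress in the lifted problem. When the step is short, an explicit formula turns it into an approximate Newton step for the Lagrangian of \ref{eq:P} (Lemma~\ref{lem:newton}). That step must also preserve feasibility and the signs of the multipliers. For this reason we lift the Hessian bordered by the constraint gradients and values, so that $\Sigma$ has order $n+2m$.

\section{Algorithmic framework}\label{sec:framework}

The parameters of the method are
\begin{equation}\label{eq:par}
\eta=\frac{\eps}{64},\qquad\mu=5\eta,\qquad\delta=6\eta,\qquad\rho=\sqrt{\eta/L},\qquad R=\frac{\rho}{\sqrt{n+2m}}.
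\end{equation}
The method stores the iterate $x$, the last point $a$ at which an evaluation was made, and the length $\ell$ of the path travelled since then. Let $q_j$ be the second-order Taylor polynomial of $f_j$ at $a$, and $Q_j=\nabla^2f_j(a)$. Let $q=(q_1,\ldots,q_m)$, with Jacobian $J(x)$. For $w=(d,u,b)\in\R^n\times\R^m\times\R^m$, put $c(w)\triangleq J(x)d+q(x)\circ u$. Define the symmetric matrices of order $n+2m$
\begin{equation}\label{eq:M}
M_0(x)=\begin{bmatrix}Q_0&0&J(x)^T\\0&0&\mathrm{Diag}\,q(x)\\J(x)&\mathrm{Diag}\,q(x)&0\end{bmatrix},\qquad
M_j(x)=\begin{bmatrix}Q_j&0&0\\0&0&0\\0&0&0\end{bmatrix}\quad(j\ge1),
\end{equation}
and the convex surrogates
\[
\tilde f_j(w,Y)\triangleq q_j(x)+\nabla q_j(x)^Td+\tfrac12\ip{M_j(x)}{Y}+\eta\,(\ell+\|d\|),\qquad j=0,\ldots,m.
\]
The subproblem is the convex program
\begin{equation}
\begin{array}{cl}
\displaystyle\min_{w,\,Y}&\displaystyle\tilde f_0(w,Y)+R\|c(w)\|+2\eta\|w\|-\mu\sum_{j=1}^m\log\big(-\delta-\tilde f_j(w,Y)\big)\\[4pt]
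\text{s.t.}&ww^T\preceq Y\preceq R^2I,
\end{array}
\tag{$\mathcal P_x$}\label{eq:sub}
\end{equation}
where $-\log t=+\infty$ for $t\le0$.

\begin{algorithm}[H]
\textbf{Data}: $x^0$, $\eps$, $L$. Set $x=a=x^0$ and $\ell=0$, and evaluate at $a$.

(\texttt{S.1}) Compute a solution $(w,Y)$ of \ref{eq:sub}, with $w=(d,u,b)$. Set $\Gamma=\eta\|w\|+(R-\|b\|)\,\|c(w)\|$.

(\texttt{S.2}) If $\Gamma\le\eta R/2$, compute
\begin{equation}\label{eq:round}
w'=(d',u',b')=\frac{(R^2I-Y)\,w}{R^2-\|w\|^2},
\end{equation}
return $\bar x=x+d'$, and \texttt{STOP}.

(\texttt{S.3}) Set $x\leftarrow x+d$ and $\ell\leftarrow\ell+\|d\|$.

(\texttt{S.4}) If $\ell>\rho$, set $a\leftarrow x$ and $\ell\leftarrow0$, and evaluate at $a$. Go to (\texttt{S.1}).
\caption{Lifted inner convex approximation for \ref{eq:P}.}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{th:main}
Under Assumption 1, Algorithm~\ref{alg:main} is well defined and has the following properties.

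\noindent(a) All iterates, and hence all evaluation points, are strictly feasible.

\noindent(b) It stops after at most
\[
1+512\sqrt L\,\Delta_\eps\,\eps^{-3/2}\ \text{ evaluations}\qquad\text{and}\qquad
1+1024\sqrt{(n+2m)L}\,\Delta_\eps\,\eps^{-3/2}\ \text{ convex subproblems.}
\]
\noindent(c) The output $\bar x$ is strictly feasible and $\eps$-stationary.
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

Running the method with tolerance $\eps/C$ and applying Lemma~\ref{lem:reg} gives unscaled KKT points.

\begin{corollary}
Under Assumption 1 and the hypotheses of Lemma~\ref{lem:reg}, a strictly feasible $\eps$-KKT point is found with $O(\eps^{-3/2})$ evaluations and $O(\sqrt{n+m}\,\eps^{-3/2})$ convex subproblems. The constants depend only on $L$, $C$ and $\Delta_{\eps/C}$.
\end{corollary}

\subsection{Discussions on Algorithm \ref{alg:main}}

\subsubsection{On optimality}
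Carmon, Duchi, Hinder and Sidford \cite[Th.~2]{CDHS} consider functions with $L$-Lipschitz Hessian and initial gap at most $\Delta$, in sufficiently high dimension. They prove that every randomized algorithm with access to all derivatives needs $\Omega(\sqrt L\,\Delta\,\eps^{-3/2})$ queries to reach $\|\nabla U\|\le\eps$. Their hard functions have Hessians of norm $O(\sqrt{L\eps})$, so they satisfy A1 for small $\eps$.

Add the constraint $g_1\equiv-1$. For $\eps\le1/2$, \eqref{eq:FJ} then forces $\lambda_1\le1$ and $\|\nabla U\|\le2\eps$. Hence, for small $\eps$, the evaluation bound of Theorem~\ref{th:main} is optimal up to an absolute constant. Nonconvex constraints, feasibility of the iterates and convexity of the subproblems together cost only the lower-order term in $\Delta_\eps$.

\subsubsection{On the subproblems}
By Schur complements, \ref{eq:sub} is a determinant maximization problem with linear matrix inequalities \cite{VBW}, of size polynomial in $n+m$. As in \cite{NOVA}, we assume that convex subproblems are solved exactly; we do not analyze bit complexity. The algorithm uses only primal solutions. It never stores $\Sigma$, which appears only in the analysis.

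\subsubsection{On the limits of classical inner approximations}
For all admissible surrogates and step-sizes, the iterates of NOVA satisfy
\begin{equation}\label{eq:class}
[x^\nu,x^{\nu+1}]\subseteq\X\qquad\text{and}\qquad\nabla U(x^\nu)^T(x^{\nu+1}-x^\nu)\le0.
\end{equation}
Indeed, the step points toward the minimizer of a convex function, whose gradient at $x^\nu$ is $\nabla U(x^\nu)$, over a convex subset of $\X$ containing $x^\nu$. The same holds for the methods in \cite{MW,AST} and for the convex--concave procedure. These two properties already limit the rate.

\begin{theorem}\label{th:lower}
For every $\eps\le1/32$ there is an instance of \ref{eq:P} with $n=3$ and $m=1$ having the following properties. Assumption 1 holds with $\Delta\le2$ and an absolute constant $L$, and $\|\nabla g_1\|\ge1$ on the boundary of $\X$. In every sequence that starts at $x^0$ and satisfies \eqref{eq:class}, no point $x^\nu$ with $\nu<\eps^{-2}/1300$ is $\eps$-stationary.
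\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

The obstruction is geometric. It applies even if the surrogates are designed with complete knowledge of the problem. Algorithm~\ref{alg:main} solves the same instance with $O(\eps^{-3/2})$ subproblems, which is possible because its steps need not be descent directions for $U$.

\subsection{Related works}\label{sec:related}

\noindent$-$\emph{Convex approximation methods.}
Inner approximation goes back to \cite{MW}; see also \cite{AST,NOVA}. Bounds of order $\eps^{-2}$, in our normalization, are proved in \cite{BDL} for a feasible method and in \cite{Ghost} for an infeasible one. These works need only Lipschitz gradients. Theorem~\ref{th:lower} shows that more smoothness does not help methods of type \eqref{eq:class}. An oracle lower bound of the same order, of a different nature, is given in \cite{Barrier}.

\noindent$-$\emph{Second-order methods.}
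The schemes in \cite{CGT,Martinez,NN} count evaluations and leave a nonconvex constrained model to an inner solver. Such models are hard in general: computing a KKT point of a quadratic over a box is already CLS-complete \cite{FGHS}. The infeasible two-phase method of \cite{BGMST} needs $O(\eps^{-2})$ second-order evaluations. The result of \cite{HLY} is for linear constraints, and the reduction to unconstrained algorithms in \cite{LUR} assumes linear independence of the active gradients. The closest work is \cite{HY}, which is feasible and needs no constraint qualification. It scales the residual by $\sqrt{1+\|\lambda\|_1}$, which is more demanding than \eqref{eq:FJ} when the multipliers are large. Theorem~\ref{th:damped} below improves its exponent with that same scaling.

\noindent$-$\emph{Borrowed tools.}
Replacing $dd^T$ by a matrix variable is Shor's relaxation \cite{Shor,SDR}. Logarithmic barriers are used to obtain approximate complementarity in \cite{HLY,HY}, and Hessians are reused over several steps in \cite{DCJ}. To our knowledge, it is new to carry the relaxation gap forward as a state variable and to extract a stationary point through \eqref{eq:round}.

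\section{A dimension-free variant}\label{sec:damped}

The number of subproblems in Theorem~\ref{th:main} grows with the dimension, and each of them has a matrix variable. We now give a cheaper method with a weaker exponent. In this section and in Appendix D, set
\[
\mu=\eps/3,\qquad D=10^{-3}L^{-2/3}\eps^{5/3}.
\]
At a strictly feasible $x$, let $s_j=-g_j(x)$, $\lambda_j=\mu/s_j$ and $\Lambda=1+\|\lambda\|_1$. Let $r$ and $H$ be the gradient and Hessian of $U+\sum_j\lambda_jg_j$ at $x$, with $\lambda$ held fixed. Define
\[
A(d)=\mu\sum_j\big(\nabla g_j(x)^Td/s_j\big)^2,\qquad\psi(d)=r^Td+\tfrac12d^THd+3A(d).
\]
The Newton model of the barrier function has $\frac12A(d)$ in place of $3A(d)$. The excess absorbs the cross term between the gradients and the curvature of the constraints. At termination it is accounted for by a correction of the multipliers.

\begin{algorithm}[H]
\textbf{Data}: $x^0$, $\eps$, $L$. Set $x=x^0$.

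(\texttt{S.1}) Let $t$ be the largest number with $L\Lambda t^2\le\sqrt{\mu D}$ and $L\Lambda t^3\le D$. Compute a minimizer $d$ of $\psi$ over $\|d\|\le t$.

(\texttt{S.2}) If $A(d)\le2D$ and $\psi(d)>-2D$, return $\bar x=x+d$ and $\bar\lambda_j=\lambda_j(1+6\nabla g_j(x)^Td/s_j)$, and \texttt{STOP}.

(\texttt{S.3}) If $A(d)>2D$, shorten $d$ so that $A(d)=2D$.

(\texttt{S.4}) Set $x\leftarrow x+d$ and go to (\texttt{S.1}).
\caption{Damped barrier method for \ref{eq:P}.}\label{alg:damped}
\end{algorithm}

\begin{theorem}\label{th:damped}
Under Assumption 1, Algorithm~\ref{alg:damped} stops after at most $1+10^3L^{2/3}\Delta_\eps\,\eps^{-5/3}$ iterations. All iterates and $\bar x$ are strictly feasible, $\bar\lambda>0$, and
\[
\Big\|\nabla U(\bar x)+\sum_j\bar\lambda_j\nabla g_j(\bar x)\Big\|\le\eps\sqrt{1+\|\bar\lambda\|_1},\qquad\bar\lambda_j|g_j(\bar x)|\le\eps\quad\forall j.
\]
\end{theorem}
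\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

This variant suits multi-agent problems. If $U$ and the $g_j$ are sums of terms that each depend on one agent's variables, a product with the Hessian of $\psi$ requires only local work and the summation of one $m$-vector across the agents.

\section{Conclusions}\label{sec:concl}

Problems with nonconvex inequality constraints can be solved at the optimal unconstrained rate $\eps^{-3/2}$ by a feasible method with convex subproblems. No choice of surrogates achieves this within the classical inner approximation framework, but an inner approximation of a lifted problem does. Two questions remain open. The first is whether the number of convex subproblems can be $O(\eps^{-3/2})$ independently of the dimension; our dimension-free count is $O(\eps^{-5/3})$. The second is whether Algorithm~\ref{alg:main}, which is centralized, has an efficient distributed implementation.

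\section*{Appendix}

\subsection*{A. Intermediate results}

The following consequences of \eqref{eq:par} and $n+2m\ge3$ are used throughout:
\begin{equation}\label{eq:num}
R\le\rho\le\tfrac18,\qquad(n+2m)LR^2=L\rho^2=\eta,\qquad L(\rho+R)^2\le3\eta.
\end{equation}
Let $a\in\X$ and $\|y-a\|\le\ell\le\rho+R$. By A1 and \eqref{eq:num}, for $j=0,\ldots,m$,
\begin{equation}\label{eq:taylor}
|f_j(y)-q_j(y)|\le\frac{L\ell^3}6\le\frac{\eta\ell}2,\qquad
\|\nabla f_j(y)-\nabla q_j(y)\|\le\frac{L\ell^2}2\le\frac{3\eta}2,\qquad
\|\nabla^2f_j(y)-Q_j\|\le L\ell.
\end{equation}
On the ball $\|y-a\|\le\frac14$, A1 and A2 give $\|\nabla q_j\|\le1.25L$ and $|q_j|\le1.3L$ for $j\ge1$. Hence on this ball the \emph{border rows} $(\nabla q_j(y),q_j(y))$ have norm at most $2L$ and are $2L$-Lipschitz in $y$.

Let $M$ have the block pattern of $M_0$ in \eqref{eq:M}, with upper left block of norm at most $\alpha$ and each of its last $m$ rows of norm at most $\alpha'$. If $0\preceq\Sigma\preceq R^2I$, the leading $n\times n$ block of $\Sigma$ has trace at most $nR^2$, and every column of $\Sigma$ has norm at most $R^2$. Therefore
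\begin{equation}\label{eq:pair}
\tfrac12|\ip{M}{\Sigma}|\le R^2\big(n\alpha/2+m\alpha'\big).
\end{equation}
In particular, for $\|y-a\|\le\frac14$,
\begin{equation}\label{eq:offset}
\tfrac12|\ip{M_0(y)}{\Sigma}|\le\eta,\qquad\tfrac12|\ip{M_j(y)}{\Sigma}|\le\eta/2\quad(j\ge1).
\end{equation}

A \emph{state} is a tuple $(x,a,\ell,\Sigma)$ with $a\in\X$, $\|x-a\|\le\ell\le\rho+R$ and $0\preceq\Sigma\preceq R^2I$. Its lifted function values and its potential are
\[
F_j\triangleq q_j(x)+\eta\ell+\tfrac12\ip{M_j(x)}{\Sigma},\qquad\Phi\triangleq F_0-\mu\sum_{j=1}^m\log(-\delta-F_j).
\]
The state is \emph{admissible} if $\Phi<\infty$, that is, if $F_j<-\delta$ for all $j\ge1$. The first lemma relates the lifted problem to \ref{eq:P}.

\begin{lemma}\label{lem:state}
In an admissible state, $q_j(x)<-\frac{11}2\eta$ and $g_j(x)<0$ for all $j\ge1$. Moreover, $\Phi\ge\inf_\X U-\eta-m\mu\log(2L)$.
\end{lemma}
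\begin{IEEEproof}
Let $j\ge1$. By \eqref{eq:taylor} and \eqref{eq:offset}, both $q_j(x)$ and $g_j(x)$ are at most $q_j(x)+\eta\ell\le F_j+\eta/2<-\frac{11}2\eta$. In the same way, $F_0\ge U(x)-\eta$. Finally, $-\delta-F_j\le|q_j(x)|\le2L$.
\end{IEEEproof}

The next lemma shows that \ref{eq:sub} is an inner approximation of the lifted problem.

\begin{lemma}\label{lem:descent}
Let $(x,a,\ell,\Sigma)$ be admissible, with $\ell\le\rho$ and potential $\Phi$. Then \ref{eq:sub} has a solution and satisfies Slater's condition. For any solution $(w,Y)$, the tuple $(x+d,\,a,\,\ell+\|d\|,\,Y-ww^T)$ is an admissible state with potential at most $\Phi-\Gamma$, and $\Gamma\ge\eta\|d\|$.
\end{lemma}
\begin{IEEEproof}
The pair $(0,\Sigma)$ is feasible for \ref{eq:sub}, with objective value $\Phi$. The feasible set is compact and the objective is lower semicontinuous. So a solution exists, and its value is at most $\Phi$. Moving $\Sigma$ slightly toward $\frac12R^2I$ gives a Slater point in the open domain of the objective.

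Feasibility of $(w,Y)$ gives $\|w\|\le R$, whence $\Gamma\ge\eta\|d\|$. It also gives $0\preceq\Sigma^+\preceq R^2I$ for $\Sigma^+=Y-ww^T$. So the new tuple is a state; denote its lifted values by $F_j^+$.

For $j\ge1$ we have $w^TM_jw=d^TQ_jd$, and \eqref{eq:identity} gives $F_j^+=\tilde f_j(w,Y)$. For $j=0$ we have $w^TM_0(x)w=d^TQ_0d+2b^Tc(w)$, so
\[
F_0^+=\tilde f_0(w,Y)-b^Tc(w)+\tfrac12\ip{M_0(x+d)-M_0(x)}{\Sigma^+}.
\]
By \eqref{eq:pair} with $\alpha=0$ and $\alpha'=2L\|d\|$, the last term is at most $\eta\|d\|$. Thus
\[
F_0^+\le\tilde f_0(w,Y)+\|b\|\,\|c(w)\|+\eta\|w\|=\tilde f_0(w,Y)+R\|c(w)\|+2\eta\|w\|-\Gamma.
\]
Adding the barrier terms shows that the new potential is at most the optimal value of \ref{eq:sub} minus $\Gamma$.
\end{IEEEproof}

The term $\eta\ell$ pays in advance for the next evaluation.

\begin{lemma}\label{lem:refresh}
If $(x,a,\ell,\Sigma)$ is admissible, then so is $(x,x,0,\Sigma)$, and its potential is no larger.
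\end{lemma}
\begin{IEEEproof}
We have $x\in\X$ by Lemma~\ref{lem:state}. Since $\Phi$ is increasing in each $F_j$, it suffices to show that no $F_j$ increases. By \eqref{eq:taylor}, rebuilding the models at $x$ changes $q_j(x)$ by at most $\eta\ell/2$. It changes $Q_j$ by at most $L\ell$, and each border row by at most $L\ell^2/2+L\ell^3/6\le L\ell$. By \eqref{eq:pair}, $\frac12\ip{M_j(x)}{\Sigma}$ then changes by at most $(n/2+m)LR^2\ell=\eta\ell/2$. Resetting $\ell$ lowers $F_j$ by $\eta\ell$, which covers both changes.
\end{IEEEproof}

The last lemma explains \eqref{eq:round}. It holds whatever the rank of $Y$ and the inertia of $M$.

\begin{lemma}\label{lem:newton}
Let $ww^T\preceq Y\preceq R^2I$ and $\|w\|\le R/2$. Suppose that symmetric matrices $M,P,N$ and a vector $v$ satisfy
\begin{equation}\label{eq:kkt}
\tfrac12M=P-N,\qquad v+2Pw=0,\qquad P(Y-ww^T)=0,\qquad N(R^2I-Y)=0.
\end{equation}
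Then the vector $w'$ in \eqref{eq:round} satisfies $v+Mw'=0$ and $\|w'\|\le R$.
\end{lemma}
\begin{IEEEproof}
The last equation in \eqref{eq:kkt} gives $Nw'=0$. The third gives
\[
P(R^2I-Y)w=P(R^2I-ww^T)w=(R^2-\|w\|^2)Pw,
\]
that is, $Pw'=Pw$. Hence $Mw'=2Pw=-v$. Since $\|R^2I-Y\|\le R^2$, we also have $\|w'\|\le\frac43\|w\|\le R$.
\end{IEEEproof}

\subsection*{B. Proof of Theorem \ref{th:main}}

\noindent\textbf{Proof of statement (a).}
The state $(x^0,x^0,0,0)$ is admissible, because $-\delta-g_j(x^0)\ge\eps/2$. Update $\Sigma$ to $Y-ww^T$ at each execution of (\texttt{S.3}). By Lemmas~\ref{lem:descent} and~\ref{lem:refresh}, every iteration starts from an admissible state with $\ell\le\rho$. So all subproblems are solvable, and Lemma~\ref{lem:state} gives strict feasibility.

\smallskip
\noindent\textbf{Proof of statement (b).}
The initial potential is at most $U(x^0)-m\mu\log(\eps/2)$. By Lemmas~\ref{lem:state}--\ref{lem:refresh}, the sum of $\Gamma$ over the iterations that do not stop is at most
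\[
\Delta+\eta+m\mu\log(4L/\eps)\le\Delta_\eps.
\]
Each of these iterations has $\Gamma>\eta R/2$, so there are at most $2\Delta_\eps/(\eta R)$ of them. Since $\Gamma\ge\eta\|d\|$, the total path length is at most $\Delta_\eps/\eta$. Consecutive evaluations are separated by a path longer than $\rho$, so there are at most $1+\Delta_\eps/(\eta\rho)$ evaluations. Substituting \eqref{eq:par} gives both bounds.

\smallskip
\noindent\textbf{Proof of statement (c).}
Consider the last iteration. The stopping test implies
\begin{equation}\label{eq:short}
\|w\|\le R/2,\qquad\|c(w)\|\le\eta.
\end{equation}
For $j\ge1$ put
\[
s_j=-q_j(x)>\tfrac{11}2\eta,\qquad\tilde s_j=-\delta-\tilde f_j(w,Y)>0,\qquad\lambda_j=\mu/\tilde s_j.
\]
Write $J=J(x)$, $H=Q_0+\sum_j\lambda_jQ_j$ and $M=M_0(x)+\sum_j\lambda_jM_j(x)$.

\emph{Step 1: optimality conditions.}
By Slater's condition, the constraints $ww^T\preceq Y$ and $Y\preceq R^2I$ have multipliers $P\succeq0$ and $N\succeq0$. The gradient of the objective of \ref{eq:sub} in $Y$ is $\frac12M$. Hence \eqref{eq:kkt} holds for some subgradient $v$ of the objective in $w$. It has the form
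\[
v=\Big(\nabla q_0(x)+J^T(\lambda+\beta)+\eta(1+\|\lambda\|_1)\xi,\ \ -s\circ\beta,\ \ 0\Big)+2\eta\,\zeta,
\]
with $\|\beta\|\le R$, $\|\xi\|\le1$, and $\zeta=(\zeta_d,\zeta_u,\zeta_b)$ of norm at most $1$. Lemma~\ref{lem:newton} gives $\|w'\|\le R$ and $v+Mw'=0$. Put $\gamma=\beta+b'$, so that $\|\gamma\|\le2R$. The three blocks of this equation are
\begin{align}
\nabla q_0(x)+J^T(\lambda+\gamma)+Hd'&=-\eta(1+\|\lambda\|_1)\xi-2\eta\zeta_d,\label{eq:row1}\\
s\circ\gamma&=2\eta\zeta_u,\label{eq:row2}\\
Jd'&=s\circ u'-2\eta\zeta_b.\label{eq:row3}
\end{align}
We verify \eqref{eq:FJ} at $\bar x=x+d'$ with the multiplier $\bar\lambda=\lambda+\gamma$.

\emph{Step 2: signs of the multipliers.}
By \eqref{eq:short}, $|\nabla q_j(x)^Td|\le\eta+s_j|u_j|\le\eta+s_j/16$. By \eqref{eq:offset} and \eqref{eq:num}, the last two terms of $\tilde f_j$ sum to at most $\eta$ in absolute value. Hence $|\tilde s_j+\delta-s_j|\le s_j/16+2\eta$, and so
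\begin{equation}\label{eq:slacks}
\tilde s_j\le\tfrac{17}{16}s_j,\qquad\tfrac{15}{16}s_j\le\tilde s_j+8\eta.
\end{equation}
The first inequality gives $\lambda_js_j\ge\frac{16}{17}\mu\ge4\eta$, while \eqref{eq:row2} gives $|\gamma_j|s_j\le2\eta$. Therefore
\begin{equation}\label{eq:mult}
0<\tfrac12\lambda_j\le\bar\lambda_j\le\tfrac32\lambda_j.
\end{equation}

\emph{Step 3: feasibility and complementarity.}
Since $\|\bar x-a\|\le\rho+R$, \eqref{eq:taylor} and \eqref{eq:row3} give
\[
\big|g_j(\bar x)+s_j(1-u'_j)\big|\le2\eta+\tfrac12LR^2+\tfrac12\eta(\rho+R)\le3\eta.
\]
Using $|u_j'|\le\frac18$, $s_j>\frac{11}2\eta$ and \eqref{eq:slacks}, we obtain
\[
0<\tfrac78s_j-3\eta\le-g_j(\bar x)\le\tfrac98s_j+3\eta\le\tfrac{15}8s_j\le2\tilde s_j+16\eta.
\]
So $\bar x$ is strictly feasible. By \eqref{eq:mult},
\[
\bar\lambda_j|g_j(\bar x)|\le3\mu+16\eta\bar\lambda_j\le\eps(1+\bar\lambda_j).
\]

\emph{Step 4: stationarity.}
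The $q_j$ are quadratic. Hence $\nabla q_0(\bar x)+\sum_j\bar\lambda_j\nabla q_j(\bar x)$ equals the left-hand side of \eqref{eq:row1} plus $\sum_j\gamma_jQ_jd'$. The added term has norm at most $2\sqrt m\,LR^2\le\eta$. By \eqref{eq:taylor} and \eqref{eq:mult},
\[
\Big\|\nabla U(\bar x)+\sum_j\bar\lambda_j\nabla g_j(\bar x)\Big\|
\le\eta(1+2\|\bar\lambda\|_1)+3\eta+\tfrac32\eta(1+\|\bar\lambda\|_1)\le\eps(1+\|\bar\lambda\|_1).
\]
This completes the proof.\hfill$\blacksquare$

\subsection*{C. Proof of Theorem \ref{th:lower}}

Write $x=(y,z)\in\R^2\times\R$ and $e(z)=(\cos z,\sin z)$. Put $\kappa=8\eps$ and $Z=1/\kappa\ge4$. Choose a smooth function $h\le Z+1$ with $h(z)=z$ for $z\le Z$, and with $|h''|$ and $|h'''|$ bounded by an absolute constant. Let
\[
U(y,z)=-\tfrac12\|y\|^2-\kappa h(z),\qquad g_1(y,z)=\|y-e(z)\|^2-\tfrac14,\qquad x^0=(e(0),0).
\]
The feasible set is a helical tube, on which $\frac12\le\|y\|\le\frac32$. Assumption 1 holds with an absolute $L$ and $\Delta\le\frac58+\kappa(Z+1)\le2$. On the boundary, $\|\nabla_yg_1\|=1$.

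\emph{No point with $z\le Z$ is $\eps$-stationary.}
Suppose that \eqref{eq:FJ} holds at such a point, with multiplier $\lambda$. If $\lambda\ge1$, then $|g_1|\le2\eps\le\frac1{16}$, so $\|y-e(z)\|\ge\sqrt3/4$. The $y$-components of the residual then give $\frac{\sqrt3}2\lambda\le\frac32+\frac1{16}\lambda$. So $\lambda<3$ in all cases, and $\|\nabla U+\lambda\nabla g_1\|\le4\eps$.

The tube is invariant under the screw motion generated by $V=(-y_2,y_1,1)$. We have $V^T\nabla g_1=0$, $V^T\nabla U=-\kappa$ and $\|V\|<2$. This gives $\kappa<8\eps$, a contradiction.

\emph{Reaching $z>Z$ takes many steps.}
Let $T$ be the first index with $z^T>Z$; if there is none, we are done. Shorten the last step so that $z^T=Z$, which preserves \eqref{eq:class}. For $\nu<T$, the form of $U$ on $\{z\le Z\}$ gives
\[
U(x^{\nu+1})-U(x^\nu)=\nabla U(x^\nu)^T(x^{\nu+1}-x^\nu)-\tfrac12\|y^{\nu+1}-y^\nu\|^2.
\]
Summing and using \eqref{eq:class}, we get $\sum_{\nu<T}\|y^{\nu+1}-y^\nu\|^2\le2(\frac58+1)=\frac{13}4$.

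The polygonal path lies in $\X$, where the angle between $y$ and $e(z)$ is at most $\pi/6$. By continuity, the polar angle of $y$ increases by at least $Z-\pi/6$ along the path. Since $\|y\|\ge\frac12$,
\[
\sum_{\nu<T}\|y^{\nu+1}-y^\nu\|\ge\tfrac12(Z-\pi/6)\ge\tfrac25Z.
\]
The Cauchy--Schwarz inequality yields $T\ge\frac4{13}\cdot\frac4{25}Z^2=\eps^{-2}/1300$.\hfill$\blacksquare$

\subsection*{D. Proof of Theorem \ref{th:damped}}

Let $\phi=U-\mu\sum_j\log(-g_j)$. Note that $D\le\mu/288$ and $t\le1$.

\emph{An upper model.}
Let $\|d\|\le t$ and $A(d)\le2D$. Put $p_j=(g_j(x+d)-g_j(x))/s_j$. Then $p_j=\nabla g_j(x)^Td/s_j+e_j$ with $|e_j|\le\lambda_jLt^2/(2\mu)$. The choice of $t$ gives $\mu\sum_je_j^2\le D/4$, so
\[
\mu\sum_jp_j^2\le2A(d)+D/2\le\mu/4.
\]
Thus $|p_j|\le\frac12$, and $x+d$ is strictly feasible. Use $-\log(1-p)\le p+p^2$ for $|p|\le\frac12$, and expand $U+\sum_j\lambda_jg_j$ to second order. This gives
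\begin{equation}\label{eq:upper}
\phi(x+d)-\phi(x)\le r^Td+\tfrac12d^THd+\tfrac16L\Lambda t^3+2A(d)+\tfrac12D\le\psi(d)-A(d)+D.
\end{equation}

\emph{Descent.}
Let $B=\nabla^2\psi$. By \cite{MS}, a minimizer $d$ in (\texttt{S.1}) satisfies $(B+\theta I)d=-r$ for some $\theta\ge0$ with $B+\theta I\succeq0$ and $\theta(t-\|d\|)=0$. It follows that $\psi(\tau d)\le0$ for $\tau\in[0,1]$, and that $\psi(d)\le-\theta t^2/2$.

Every step taken therefore has either $A(d)=2D$ and $\psi(d)\le0$, or $A(d)\le2D$ and $\psi(d)\le-2D$. By \eqref{eq:upper}, it lowers $\phi$ by at least $D$. The total decrease is at most $\Delta+m\mu\log(L/\eps)\le\Delta_\eps$, which gives the iteration bound.

\emph{Termination.}
At the last iteration, $|\bar\lambda_j-\lambda_j|\le6\lambda_j\sqrt{2D/\mu}\le\lambda_j/2$ and $|p_j|\le\frac12$. Hence $\bar\lambda>0$ and $\bar\lambda_j|g_j(\bar x)|\le\frac94\mu\le\eps$.

Moreover, $\theta t\le4D/t$, and the equation $(B+\theta I)d=-r$ reads
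\[
r+Hd+\sum_j(\bar\lambda_j-\lambda_j)\nabla g_j(x)=-\theta d.
\]
By A1 and the choice of $t$, the gradient of the Lagrangian at $(\bar x,\bar\lambda)$ has norm at most
\[
\theta t+\tfrac12L\Lambda t^2+Lt\,\|\bar\lambda-\lambda\|_1\le\big(4+\tfrac12+6\sqrt2\big)\frac Dt\le\frac{13D}t.
\]
Finally,
\[
D/t=\max\big\{D^{3/4}\mu^{-1/4}(L\Lambda)^{1/2},\ D^{2/3}(L\Lambda)^{1/3}\big\}\le10^{-2}\eps\sqrt\Lambda,
\]
and $\Lambda\le2(1+\|\bar\lambda\|_1)$. This proves the stated bound on the residual.\hfill$\blacksquare$

\end{document}
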